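# WHEN DOES A MATRIX-SIGN GEODESIC STAY ORTHONORMAL? SHARP RANK THRESHOLDS FOR PLUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The low-rank optimizer PLUM moves an $m\times r$ orthonormal basis along equal-angle Grassmann geodesics and never re-orthogonalizes it. With an approximate matrix sign, its guarantee ends after $O(\eta^{-2})$ steps of angle $\eta$. We ask whether the update repairs or amplifies an orthogonality error over longer runs. We answer this for Gaussian gradient noise, small angles and large $r$, when the mean gradient has little component inside the current subspace. Without momentum there are three phases, independent of the conditioning of the coefficient factor. For $m/r>13/4$, every initial error is forgotten and the error obeys a bound that is uniform in time. For $3<m/r<13/4$, small errors decay, but one mis-scaled column creates a defect that survives for exponentially many steps. For $2<m/r<3$, every nonzero error grows exponentially until it is of constant size, even with the exact matrix sign. With momentum and isotropic noise, we determine the local growth exponent. It shows that PLUM's momentum transport contains a restoring force, and that the unstable range of $m/r$ above $2$ narrows to width $\Theta(1-\beta)$.

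## 1 INTRODUCTION

Orthonormal factors remove the scale ambiguity of low-rank training, but keeping them orthonormal usually takes extra work. PLUM (Anonymous, 2027) avoids this work. It stores a weight as $UY^\top$ with $U\in\mathbb R^{m\times r}$, multiplies the basis momentum by $I-UU^\top$, and takes the matrix sign $Q$ of the result, as in Muon (Jordan et al., 2024). The Grassmann geodesic (Edelman et al., 1998) then reduces to
$$U_+=\cos\eta\,U-\sin\eta\,Q .$$
If $U$ is orthonormal and the sign is exact, then $U_+$ is orthonormal.

This shows that the constraint is invariant, but leaves open whether it is stable. Newton–Schulz (NS) iterations and rounding both create an error $E=U^\top U-I$, after which $I-UU^\top$ is no longer a projector. The existing finite-NS analysis controls $E$ while $T\eta^2\le 1/(8\sqrt r)$, using a normalization floor proportional to $T$ at fixed step size and momentum. The update damps or amplifies errors only on the longer scale $T\eta^2\gtrsim1$. *On that scale, does the basis return to orthonormality?*

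Our starting point is that damping and amplification have the same order. The cosine removes a fraction of about $\eta^2$ of the error. The faulty projector lets through noise of size $\eta\|E\|$, whose variance is also of order $\eta^2$. A smaller step slows both effects equally, so their balance is decided by the shape of the factor. For $m/r\approx\alpha$, an eigenvalue $e$ of $E$ is amplified when
$$F(e)=\frac{1+e}{\alpha-2+e^2}\quad\text{exceeds }1,\qquad\text{where}\quad F(e)-1=\frac{\frac{13}{4}-\alpha-(e-\frac12)^2}{\alpha-2+e^2}.\tag{1}$$
Thus $F(0)<1$ exactly when $\alpha>3$, while $F<1$ everywhere exactly when $\alpha>13/4$.

We make three contributions.

- For $\alpha>13/4$ and no momentum, we prove an orthogonality bound that holds at all times and from every initial matrix. It allows an approximate sign and needs no normalization floor.
- We prove that both thresholds are sharp for the nonlinear recursion. Between them, a single defect settles near $\frac12+\sqrt{13/4-\alpha}$. Below $3$, the constraint is repelling.
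- With momentum, we compute the local growth exponent and identify a stabilizing effect of projection-based transport.

## 2 Related Work

**Retraction-free optimization.** The closest result is Theorem 1 of Anonymous (2027). It needs only bounded noise variance, but is restricted to the horizon above. Other methods obtain lasting feasibility by adding a correction. Landing methods add a normal field (Ablin & Peyré, 2022), which has been combined with orthogonalized updates (Zeng et al., 2026; Zhou et al., 2026). Javaloy & Vergari (2026) and Xiong et al. (2026) apply an NS-type correction to the iterate. We determine when an update with no such correction is stable.

**Loss of orthogonality.** Projecting and then normalizing is a step of block classical Gram–Schmidt, whose worst-case error growth is well studied (Carson et al., 2024). Error propagation in recursive updates was analyzed by Edelman & Stewart (1992) and Chahlaoui et al. (2003). Treating orthonormality as a stability question is familiar from subspace tracking (Doukopoulos & Moustakides, 2008). To our knowledge, neither the aspect-ratio thresholds nor the bistable phase appears in this literature.

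**Muon under noise.** Paquette et al. (2026) study high-dimensional risk dynamics, and Xie (2026) uses the sign symmetries of the polar factor under Gaussian noise. Our proofs use those symmetries, the multiplicative perturbation viewpoint of Li (1997), and a test-vector argument of Sankar et al. (2006).

## 3 ERROR DYNAMICS

### 3.1 The basis recursion

Write $|M|=(M^\top M)^{1/2}$ and $\mathrm{msign}(M)=M|M|^{-1}$ for $M$ of full column rank. Given stochastic basis gradients $G_{U,t}$, a deterministic $U_0$ and deterministic angles $\eta_t$, put $c_t=\cos\eta_t$ and $s_t=\sin\eta_t$. With $M_{-1}=0$ and $c_{-1}=1$, PLUM's basis recursion is
$$\begin{aligned}
M_t&=(I-U_tU_t^\top)\big[\beta M_{t-1}/c_{t-1}+(1-\beta)G_{U,t}\big],\\
Q_t&=\mathrm{msign}(M_t)\,\Phi_t,\qquad U_{t+1}=c_tU_t-s_tQ_t .
\end{aligned}\tag{2}$$
The exact sign has $\Phi_t=I$. An NS polynomial $\phi$ with floor $\nu\ge0$ has $\Phi_t=\phi\big(|M_t|/(\|M_t\|_F+\nu)\big)$. The error $E_t=U_t^\top U_t-I$ satisfies
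$$E_{t+1}=c_t^2E_t+s_t^2(\Phi_t^\top\Phi_t-I)-s_tc_t\,(U_t^\top Q_t+Q_t^\top U_t).\tag{3}$$
We measure time by $\tau_t=\sum_{j<t}s_j^2$.

### 3.2 The origin of the gain function

The following informal calculation explains (1). An eigenvalue $e$ of $E$ corresponds to a left singular direction of $U$ on which $I-UU^\top$ acts as $-e$. A Gaussian gradient leaks into that direction with amplitude $|e|$. The matrix sign whitens the leak against the $m-r$ rows outside the subspace, whose inverse Gram matrix has trace close to
$$\rho=\frac1{\alpha-2}.$$
The corresponding row of $Q$ has squared norm about $\rho e^2/(1+\rho e^2)$. Hence the row of $U^\top Q$ has squared norm about $e^2F(e)$. By (3), this eigenvalue adds about $2s^2e^2(F(e)-1)$ to $\|E\|_F^2$.

## 4 Theoretical Analysis

Fix $\alpha>2$ and let $m=\lfloor\alpha r\rfloor$. Let $\mathcal F_t$ be the history before sample $t$, and let $\Pi_t$ be the orthogonal projector onto $\mathrm{col}(U_t)$.

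Each result holds for every sufficiently small $\delta>0$ and all $r\ge r_0$. The permitted size of $\delta$ depends only on $\alpha$ and, where they appear, on $\varepsilon$ and $\beta$. The positive constants $a,\gamma,r_0$ may also depend on $\delta$. The constant $K$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$.

**Assumption 1 (Gaussian noise).** *The angles satisfy $0<\eta_t\le\delta$, and $G_{U,t}=(H_t+\Xi_t)S_t$. Here $\Xi_t\in\mathbb R^{m\times r}$ is standard Gaussian and independent of $\mathcal F_t$. The signal $H_t$ and the invertible matrix $S_t\in\mathbb R^{r\times r}$ are $\mathcal F_t$-measurable.*

This holds if the weight gradient has mean $G_t$ and independent $N(0,\Sigma_t)$ noise rows, with $Y_t^\top\Sigma_tY_t\succ0$. One takes $S_t=(Y_t^\top\Sigma_tY_t)^{1/2}$ and $H_t=G_tY_tS_t^{-1}$. Neither the size nor the condition number of $S_t$ is restricted.

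**Assumption 2 (Weak in-subspace signal and accurate sign).** *For a constant $\zeta\le\delta$, we have $\|\Phi_t\|_2\le2$ and $\mathbb E[\|\Phi_t-I\|_2^4\mid\mathcal F_t]\le\zeta^4$. In addition, one of the following holds:*

*(i) $\|U_t\|_2\|\Pi_tH_t\|_2\le\delta s_t\sqrt r$ and $\zeta\le\delta s_t$ for all $t$;*

*(ii) $\Pi_tH_t=0$ and $\Phi_t$ is a function of $M_t^\top M_t$ for all $t$.*

The signal $(I-\Pi_t)H_t$, which moves the subspace, is arbitrary. The other component vanishes whenever the coefficient gradient $G_t^\top U_t$ does. For the lower bounds we use a special case.

**Assumption 3 (Noise-dominated steps with the exact sign).** *$\Phi_t=I$, $\Pi_tH_t=0$, and $\|H_t\|_2\le\delta\sqrt r$.*

The basic estimate holds at any distance from the constraint.

**Proposition 1 (Energy inequality).** *Let $\beta=0$ and suppose Assumptions 1–2 hold. If $e_1,\dots,e_r$ are the eigenvalues of $E_t$, then*
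$$\mathbb E\big[\|E_{t+1}\|_F^2\mid\mathcal F_t\big]\le\|E_t\|_F^2+2s_t^2\sum_ie_i^2\big(F(e_i)-1\big)+Ks_t^2\big(\delta\|E_t\|_F^2+\zeta\sqrt r\|E_t\|_F+\zeta^2r\big).$$

**Theorem 1 (Global stability).** *Let $\alpha>13/4$ and $\beta=0$, and suppose Assumptions 1–2 hold. For every $U_0\in\mathbb R^{m\times r}$ and every $t\geq0$,*
$$\mathbb E\|E_t\|_F^2\le e^{-\gamma\tau_t}\|E_0\|_F^2+K\zeta^2r .$$

The long-run root-mean-square eigenvalue error is therefore $O(\zeta)$, the error of a single sign evaluation. Appendix B contains both proofs and verifies Assumption 2 for an NS scheme of fixed depth with $\nu=0$.

**Theorem 2 (Bistability).** *Let $3<\alpha<13/4$, $\beta=0$ and $\varepsilon>0$, and suppose Assumptions 1 and 3 hold. Put $e_\pm=\frac12\pm\sqrt{13/4-\alpha}$.*

*(a) With probability at least $1-\|E_0\|_F^2/a^2$, we have $\|E_t\|_F\le ae^{-\gamma\tau_t}$ for all $t\ge0$.*

*(b) Let $U_0$ be an orthonormal matrix with one column multiplied by $\sqrt{3/2}$. Order the eigenvalues as $e_1(E_t)\ge\dots\ge e_r(E_t)$. With probability at least $1-e^{-\gamma r}$,*
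$$|e_1(E_t)-e_+|\le\varepsilon,\qquad\sum_{i\ge2}e_i(E_t)^2\le\varepsilon^2$$
*for all $t\le e^{\gamma r}$ with $\tau_t\ge1/\gamma$.*

Part (b) shows that $13/4$ cannot be lowered in Theorem 1. The defect admits enough noise to sustain itself, while the other singular values of $U_t$ stay near one. Linearizing at the constraint would not detect this state.

**Theorem 3 (Instability).** *Let $2<\alpha<3$ and $\beta=0$, and suppose Assumptions 1 and 3 hold. For every $U_0$, with probability at least $1-e^{-\gamma r}$,*
$$\|E_t\|_2\ge a\min\{1,\;e^{\gamma\tau_t}\|E_0\|_2\}\qquad\text{for all }t\le e^{\gamma r}.$$

At constant angle, and within this horizon, a small error reaches constant size after $O(\eta^{-2}\log(1/\|E_0\|_2))$ steps and stays at least that large. Theorems 2 and 3 are proved in Appendix C.

We next allow momentum. Let $X',X$ be standard Gaussian $(m-r)\times r$ matrices with $X=\beta X'+\sqrt{1-\beta^2}\,X''$, where $X''$ is an independent copy of $X'$. Define
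$$h=\frac1r\,\mathbb E\operatorname{tr}\big(|X'|\,|X|^{-1}\big),\qquad\Lambda=\frac{1-\beta^2}{\alpha-2}-1-2\beta h .\tag{4}$$

**Theorem 4 (Local exponent with momentum).** *Let $\alpha>2$, $0\le\beta<1$ and $\varepsilon>0$. Suppose Assumption 1 holds with $H_t=0$, $S_t=\Phi_t=I$ and $\eta_t=\eta$, and let $E_0\ne0$. With probability at least $1-e^{-\gamma r}$,*
$$\left|\log\frac{\|E_t\|_F}{\|E_0\|_F}-\Lambda\tau_t\right|\le\varepsilon(1+\tau_t)$$
*for every $t\le e^{\gamma r}$ such that $\max_{j<t}\|E_j\|_2\le\delta\eta$. Moreover,*
$$\Lambda<0\ \text{ if }\ \alpha>2+\frac{1-\beta^2}{1+2\beta},\qquad\qquad\Lambda>0\ \text{ if }\ \alpha\le2+\frac{1-\beta^2}{7},$$
*and in both cases $\Lambda$ is bounded away from zero uniformly in $r\ge r_0$.*

The three terms of $\Lambda$ come from leaked noise, the cosine, and transport. After a rotation, the old momentum has in-subspace component about $-\sin\eta\,|M_{t-1}|$. The faulty projector passes part of it on, which adds approximately $-\beta\sin^2\!\eta\;U_tE_t|M_{t-1}||M_t|^{-1}$ to the next basis. This has the form of a landing correction, although the algorithm contains no penalty. The proof is in Appendix D.

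## 5 Consequences and Scope

**Reported configurations.** The four pretraining models of Anonymous (2027) have hidden-size-to-rank ratios $4,3,4,4$. Without momentum, ratio $4$ lies in the globally stable phase and ratio $3$ lies on the boundary of instability. For $\beta=0.95$, Theorem 4 gives local stability whenever $\alpha>2.034$. The largest rank in their ablation has ratio $2$, the lower endpoint of a range that is unstable for every $\beta<1$. These statements concern the noise model, and we report no experiments.

**Limitations.** The angles are prescribed, as in PLUM's equal-rate variant, so its sample-dependent step allocation is not covered. Correlated noise rows or a strong coefficient gradient may move the thresholds. We do not treat $\alpha\le2$ or the critical values themselves. With momentum, the result is local.

## 6 CONCLUSION

The equal-angle geodesic preserves orthonormality exactly, but whether it restores orthonormality depends on the aspect ratio. Under Gaussian noise and without momentum, small errors are repaired above $m/r=3$, and all errors are repaired above $m/r=13/4$. Momentum transport supplies further damping. Whether momentum also removes the bistable phase remains open.

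## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system.

# APPENDIX

## A Background on Gaussian matrices and the matrix sign

An event is *typical* if it fails with probability at most $e^{-\gamma r}$. Constants may change from line to line, and we decrease $\gamma$ after union bounds. We use the following standard facts.

- An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le L^2$ and $\mathbb Ee^{q(f-\mathbb Ef)}\le e^{q^2L^2/2}$. Also, $\chi_n^2/n$ lies within any fixed distance of $1$ outside an event of probability exponentially small in $n$ (Boucheron et al., 2013).
- A standard Gaussian matrix with both dimensions at most $m$ typically has spectral norm at most $3\sqrt m$ (Davidson & Szarek, 2001).
- A nonnegative supermartingale $Z_t$ satisfies $\mathbb P(\sup_tZ_t\ge x)\le\mathbb EZ_0/x$ (Ville's inequality).

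### A.1 Two matrix estimates

**Lemma 1.** *If $X$ has full column rank and $S$ is fixed and invertible, then*
$$\|d\,\mathrm{msign}(XS)\|_F\le\sqrt2\,\|dX\|_F/\sigma_{\min}(X).$$

*Proof.* Put $M=XS$ and $\Omega=dX\,X^\dagger$, so that $dM=\Omega M$. In the singular bases of $M$, with singular values $\sigma_j$, the derivative of $Q=\mathrm{msign}(M)$ is
$$dQ_{ij}=\frac{\Omega_{ij}\sigma_j-\Omega_{ji}\sigma_i}{\sigma_i+\sigma_j}\quad(i\le r),\qquad dQ_{ij}=\Omega_{ij}\quad(i>r).$$
The first expression has square at most $\Omega_{ij}^2+\Omega_{ji}^2$. Hence $\|dQ\|_F^2\le2\|\Omega\|_F^2$. □

**Lemma 2.** *Let $C=H'+C_0\in\mathbb R^{(m-r)\times r}$, with $H'$ fixed and $C_0$ standard Gaussian. Put $\Psi=(C^\top C)^{-1}$ and $\omega=\sqrt r/\sigma_{\min}(C)$. Then*
$$\mathbb E\operatorname{tr}\Psi\le\frac r{m-2r-1},\qquad\mathbb E\omega^8\le K,$$
*and typically $\omega\le K$. If $\|H'\|_2\le\delta\sqrt r$, then typically $\operatorname{tr}\Psi=\rho+O(\delta)$.*

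*Proof.* Let $k=m-2r+1$. For a unit vector $v$, the number $1/(v^\top\Psi v)$ is the squared distance from $Cv$ to the independent subspace $Cv^\perp$. Given that subspace, it is a noncentral $\chi_k^2$ variable, so it stochastically dominates $\chi_k^2$. The first claim follows from $\mathbb E\chi_k^{-2}=1/(k-2)$.

Let $p=\lfloor k/4\rfloor$ and let $z\in\mathbb R^r$ be an independent standard Gaussian vector. The $2p$-th moment of a standard normal variable is at least $(p/3)^p$. Projecting $z$ onto the top eigenvector of $\Psi$ therefore gives
$$(p/3)^p\,\mathbb E\|\Psi\|_2^p\le\mathbb E(z^\top\Psi z)^p\le\mathbb E\|z\|^{2p}\,\mathbb E\chi_k^{-2p}\le\Big(\frac{r+2p}{k-2p}\Big)^p .$$
Thus $\mathbb E\omega^{2p}\le K^p$. Jensen's and Markov's inequalities give the two claims about $\omega$.

If $H'=0$, then $z^\top\Psi z$ is distributed as a ratio $\chi_r^2/\chi_k^2$, so it is typically within $\delta$ of $\rho$. Given $C$ with $\omega\le K$, it has mean $\operatorname{tr}\Psi$ and variance $2\operatorname{tr}\Psi^2\le K/r$. It is then within $\delta$ of $\operatorname{tr}\Psi$ with conditional probability at least $1/2$. Consequently
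$$\mathbb P\big(\omega\le K,\ |\operatorname{tr}\Psi-\rho|>2\delta\big)\le2e^{-\gamma r}.$$
When $\sigma_{\min}(C_0)\ge\sqrt r/K$, adding $H'$ multiplies each singular value by $1+O(\delta)$. □

### A.2 Coordinates for one step

Let $\beta=0$, condition on $\mathcal F_t$, and drop the time index. Rotating on both sides, we may assume
$$U=\begin{bmatrix}\operatorname{diag}(d_i)\\0\end{bmatrix},\qquad E=\operatorname{diag}(e_i),\qquad d_i=\sqrt{1+e_i}.$$
The right rotation is absorbed into $S$. Let $z_1^\top,\dots,z_r^\top$ be the first $r$ rows of $H+\Xi$, and let $C$ be the remaining block. Then $M=XS$, where $X$ has rows $-e_iz_i^\top$ followed by $C$. Put
$$Q^\circ=\mathrm{msign}(XS),\qquad A=U^\top Q^\circ,\qquad B=A+A^\top .$$
Since $X^\top X\succeq C^\top C$ for all $z$, integrating Lemma 1 along a segment gives, for fixed $C$,
$$\|Q^\circ(z)-Q^\circ(z')\|_F^2\le\frac{2\omega^2}r\sum_ie_i^2\|z_i-z_i'\|^2 .\tag{5}$$
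The matrix $Q^\circ Q^{\circ\top}$ is the projector onto $\mathrm{col}(X)$. The Sherman–Morrison formula thus gives the row norms
$$\|A_{i\cdot}\|^2=d_i^2\,\frac{e_i^2x_i}{1+e_i^2x_i},\qquad x_i=z_i^\top\Big(C^\top C+\sum_{j\ne i}e_j^2z_jz_j^\top\Big)^{-1}z_i\le y_i:=z_i^\top\Psi z_i .\tag{6}$$

Suppose now that $\Pi H=0$, so that $z_i$ is centered whenever $d_i>0$. Negating $z_i$ negates row $i$ of $A$ and changes neither the other rows nor $M^\top M$. Rows of $A$ with $d_i=0$ vanish. Hence $A$ is symmetrically distributed given $C$, and $\mathbb E[A_{ij}A_{ji}\mid C]=0$ for $i\ne j$. Using also (5) and the variance bound in the single variable $z_i$, we obtain
$$\mathbb E[\|B\|_F^2\mid C]=2\sum_i\mathbb E\big[\|A_{i\cdot}\|^2+A_{ii}^2\mid C\big],\qquad\mathbb E[A_{ij}^2\mid C]\le\frac{2\omega^2d_i^2e_i^2}r .\tag{7}$$

## B Stability

### B.1 Proof of Proposition 1

All expectations are conditional on $\mathcal F_t$. Define $A,B$ as in Appendix A.2, with $H$ replaced by $(I-\Pi)H$.

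For $d_i>0$, Lemma 2 gives $\mathbb Ex_i\le\rho(1+K/r)$. By (6) and concavity,
$$\mathbb E\|A_{i\cdot}\|^2\le e_i^2F(e_i)(1+K/r).$$
By (7) and $|Q^\circ_{ii}|\le1$, we also have
$$\mathbb EA_{ii}^2\le(1+e_i)\min\{1,Ke_i^2/r\}\le Ke_i^2/\sqrt r,$$
where the last step separates the cases $e_i\le\sqrt r$ and $e_i>\sqrt r$. Since $F$ is bounded,
$$\mathbb EB=0,\qquad\mathbb E\|B\|_F^2\le2\sum_ie_i^2F(e_i)+K\delta\|E\|_F^2 .\tag{8}$$
Separating $e_i\le1$ and $e_i>1$ in (6) gives $\|A_{i\cdot}\|^2\le2e_i^2(1+y_i)$. For $d_i>0$, the bound $y_i\le\omega^2\|z_i\|^2/r$ gives $\mathbb Ey_i^2\le K$. Therefore $\mathbb E\|A\|_F^4\le K\|E\|_F^4$, and Cauchy–Schwarz yields
$$\mathbb E\|A(\Phi-I)\|_F^2\le K\zeta^2\|E\|_F^2 .\tag{9}$$

In case (i) of Assumption 2, let $A'=U^\top\mathrm{msign}(M)$ use the true signal. By (5), $\|A'-A\|_F\le\sqrt2\,\delta s\,\omega\|E\|_F$. Since $U^\top Q=A'\Phi$ and $\zeta\le\delta s$, equations (3) and (9) give
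$$E_+=c^2E-scB+\mathcal R,\qquad(\mathbb E\|\mathcal R\|_F^2)^{1/2}\le Ks^2\big(\delta\|E\|_F+\zeta\sqrt r\big).\tag{10}$$

In case (ii), replace $B$ by $A\Phi+\Phi^\top A^\top$. This matrix is still centered, because row negations preserve $\Phi$. It satisfies (8) by (9). Then (10) holds with $\mathcal R=s^2(\Phi^\top\Phi-I)$.

In both cases,
$$\mathbb E\|c^2E-scB\|_F^2=(1-2s^2+s^4)\|E\|_F^2+s^2c^2\,\mathbb E\|B\|_F^2\le K\|E\|_F^2 .$$
Insert (8) into the equality, and bound the cross term with $\mathcal R$ by Cauchy–Schwarz. □

### B.2 Proofs of Theorems 1 and 2(a)

If $\alpha>13/4$, then (1) and $F(\infty)=0$ give $\sup_{e\ge-1}F(e)=1-g$ with $g>0$. For small $\delta$, Proposition 1 and Young's inequality yield
$$\mathbb E\|E_{t+1}\|_F^2\le(1-gs_t^2)\,\mathbb E\|E_t\|_F^2+Ks_t^2\zeta^2r .$$
By induction, $\mathbb E\|E_t\|_F^2\le e^{-g\tau_t}\|E_0\|_F^2+(K/g)\zeta^2r$. This proves Theorem 1.

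If $\alpha>3$, choose $a,\gamma$ with $F\le1-2\gamma$ on $[-a,a]$. With $\zeta=0$ and small $\delta$, Proposition 1 gives the contraction factor $1-2\gamma s_t^2$ whenever $\|E_t\|_F\le a$. Hence $e^{2\gamma\tau_t}\|E_t\|_F^2$, stopped when it first exceeds $a^2$, is a supermartingale. Ville's inequality proves Theorem 2(a). □

### B.3 Fixed Newton–Schulz depth

Take $\beta=\nu=0$, a constant angle $\eta$, an orthonormal $U_0$, and $0\le\phi\le2$ on $[0,1]$. Suppose $\|H_t\|_2\le\sqrt r$ and $\operatorname{cond}(S_t)\le\varkappa$.

From $\|U_{t+1}\|_2\le c\|U_t\|_2+2s$ we get $\|U_t\|_2\le2\cot(\eta/2)\le4/\eta$ for all $t$. By Lemma 2, conditionally on any history, it is typical that
$$\sigma_{\min}(M_t)/\|M_t\|_F\ge x_0:=\eta^2/(K\varkappa\sqrt r).$$
The moment condition of Assumption 2 therefore holds if $|\phi-1|\le\zeta/2$ on $[x_0,1]$ and $\zeta^4\ge2e^{-\gamma r}$. Classical cubic NS reaches this accuracy at depth $O(\log(1/x_0)+\log\log(1/\zeta))$, which does not depend on the horizon.

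## C Persistence and growth of errors

### C.1 A typical step

Call an $\mathcal F_{t+1}$-measurable variable $\xi_t$ a *fluctuation* if
$$|\xi_t|\le K\delta,\qquad\mathbb E[e^{q\xi_t}\mid\mathcal F_t]\le e^{Kq^2/r}\quad\text{for all real }q.$$
Bounded $\mathcal F_t$-measurable multiples of fluctuations are fluctuations. An odd $K/\sqrt r$-Lipschitz function of a standard Gaussian vector typically equals a fluctuation. To see this, set it to zero when its absolute value exceeds $\delta$. This preserves symmetry and cannot increase $\mathbb E\cosh(q\xi)$.

**Lemma 3.** *For a sequence of fluctuations, typically*
$$\Big|\sum_{u\le t<v}s_t\xi_t\Big|\le\delta(1+\tau_v-\tau_u)\qquad\text{for all }u<v\le e^{\gamma r}.$$

*Proof.* Fix $u$ and take $q=\delta r/K$. For either sign, $\exp\big(q\sum_{u\le t<v}(\pm s_t\xi_t-\delta s_t^2)\big)$ is a supermartingale in $v$. It ever exceeds $e^{q\delta}$ with probability at most $e^{-\delta^2r/K}$. Take a union bound over $u$ and the sign. □

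**Lemma 4.** *Let $\beta=0$ and suppose Assumptions 1 and 3 hold. Let $E\ne0$ have eigenvalues in $[-\frac12,2]$, labeled so that $|e_1|=\lambda:=\|E\|_2$. Put*
$$\mu=\delta+\frac{\|E\|_F^2}r,\qquad\theta=\delta+\frac{\|E\|_F}{\lambda\sqrt r}.$$
*There are fluctuations $\xi,\xi'$ such that, conditionally on $\mathcal F_t$, typically*
$$\frac{\|E_+\|_F^2}{\|E\|_F^2}=1+2s^2\sum_i\frac{e_i^2}{\|E\|_F^2}\big(F(e_i)-1\big)+s\xi+O(\mu s^2),\tag{11}$$
$$\lambda_{\max}(E_+/e_1)\ge1+s^2\big(F(e_1)-1\big)+s\xi'-K\theta s^2 .\tag{12}$$

*Proof.* By Lemma 2, we may condition on a $C$ with $\omega\le K$ and $\operatorname{tr}\Psi=\rho+O(\delta)$. For other $C$, set $\xi=\xi'=0$.

For $P\succ0$ and $D\succeq0$ we have $(P+D)^{-1}\succeq P^{-1}-P^{-1}DP^{-1}$. Hence
$$0\le y_i-x_i\le\sum_{j\ne i}e_j^2(z_i^\top\Psi z_j)^2 .$$
The right side has mean at most $\|E\|_F^2\operatorname{tr}\Psi^2\le K\|E\|_F^2/r$. Also, $y_i$ has mean $\operatorname{tr}\Psi$ and variance at most $K/r$. So $\mathbb E[|x_i-\rho|\mid C]\le K\mu$, and (6)–(7) give
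$$\mathbb E[\|A_{i\cdot}\|^2\mid C]=e_i^2\big(F(e_i)+O(\mu)\big),\qquad\mathbb E[A_{ij}^2\mid C]\le Ke_i^2/r .$$

By (5), $A$ is $K\lambda/\sqrt r$-Lipschitz in $z$. Any fixed seminorm of $A$ bounded by $2\|A\|_F$ is thus typically within $O(\delta\lambda)$ of its root mean square. We apply this to four seminorms, using $\mu\le4\theta$ and $\sum_j|e_j|\le\theta\lambda r$:
$$\begin{gathered}
\|B\|_F^2=2\sum_ie_i^2F(e_i)+O(\mu\|E\|_F^2),\qquad\|A_{1\cdot}\|^2=\lambda^2\big(F(e_1)+O(\theta)\big),\\
\|A_{\cdot1}\|\le K\theta\lambda,\qquad\sum_j\frac{|e_j|}\lambda A_{1j}^2\le K\theta\lambda^2 .
\end{gathered}\tag{13}$$
Expanding $\|c^2E-scB\|_F^2$ proves (11), because $-2c^3\langle E,B\rangle/\|E\|_F^2$ is odd and $K/\sqrt r$-Lipschitz.

For (12), let $Z$ have rows $z_i^\top$. Since $Q^\circ$ equals $X|X|^{-1}$ times an orthogonal matrix, typically
$$\|A\|_2\le\sqrt3\,\lambda\|Z\|_2/\sigma_{\min}(C)\le K\lambda .$$
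Thus $\Delta=E_+-E=-s^2E-scB$ has $\|\Delta\|_2\le Ks\lambda$. Put $w=(0,\Delta_{21},\dots,\Delta_{r1})^\top/e_1$. By (13),
$$\|w\|^2=s^2\big(F(e_1)+O(\theta)\big),\qquad|w^\top Ew|\le K\theta s^2\lambda .$$
Let $v$ be the first coordinate vector plus $w$. Then
$$\frac{v^\top E_+v}{e_1\|v\|^2}=\frac{1+\Delta_{11}/e_1+2\|w\|^2+w^\top(E+\Delta)w/e_1}{1+\|w\|^2}=1+\frac{\Delta_{11}}{e_1}+\|w\|^2+O(\theta s^2).$$
Finally, $\Delta_{11}/e_1=-s^2-2scA_{11}/e_1$, and $-2cA_{11}/e_1$ is odd and $K/\sqrt r$-Lipschitz. □

In the next two proofs, we work on the typical event on which Lemma 4 holds at every applicable step $t\le e^{\gamma r}$ and Lemma 3 holds for the finitely many sequences used. Fluctuations are set to zero outside the region considered.

### C.2 Proof of Theorem 2(b)

We first record a barrier estimate. Suppose that for $t<v$ a real sequence satisfies
$$Z_{t+1}-Z_t\le s_t^2(b_t+K\delta)+s_t\xi_t,$$
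where $\xi_t$ is a sum of at most two fluctuations. Suppose also that $b_t\le K$, and that $b_t\le-g<0$ whenever $Z_t\ge x$. If $\delta$ is small relative to $g$, then
$$Z_v\le\max\{x,\;Z_0-g\tau_v/2\}+K\delta .\tag{14}$$
Indeed, if $Z_t\ge x$ for all $t<v$, sum from $0$ and apply Lemma 3. Otherwise, sum from the last $u<v$ with $Z_u<x$. The drift of that first step is at most $Ks_u^2\le K\delta$, and all later steps have $b_t\le-g$.

By (1), $F>1$ exactly on $(e_-,e_+)$, and $0<e_-<\frac12<e_+<1$. We may assume $2\varepsilon<\min\{e_-,\frac12-e_-\}$. Put $\lambda=\lambda_{\max}(E)$ and $R=\|E\|_F^2-\lambda^2$, and define
$$\mathcal T=\{E:\ \tfrac12-\varepsilon\le\lambda\le2,\ R\le\varepsilon^2\}.$$
Initially $\lambda_0=\frac12$ and $R_0=0$. On $\mathcal T$, Lemma 4 applies with $e_1=\lambda$, and $\mu,\theta\le2\delta$ for large $r$. Using $\lambda_+^2\ge\lambda^2+2\lambda(\lambda_+-\lambda)$ for the last row below, it gives the required increment inequality in three cases:

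| $Z$ | drift $b$ | level $x$ |
|---|---|---|
| $-\lambda$ | $-\lambda(F(\lambda)-1)$ | $-(e_+-\varepsilon/2)$ |
| $\lambda^2+R$ | $2\sum_ie_i^2(F(e_i)-1)$ | $(e_++\varepsilon/2)^2+\varepsilon^2$ |
| $R$ | $2\sum_{i\ge2}e_i^2(F(e_i)-1)$ | $\varepsilon^2/2$ |

In each row, $Z\ge x$ implies $b\le-g$ for some $g=g(\alpha,\varepsilon)>0$. In the first row, $\lambda$ lies in a compact subset of $(e_-,e_+)$. In the second, $\lambda\in[e_++\varepsilon/2,2]$. In the second and third, the remaining eigenvalues lie in $[-\varepsilon,\varepsilon]$, where $F$ is bounded away from $1$ from below.

If $E_t\in\mathcal T$ for all $t<v$, then (14) gives, for small $\delta$,
$$\lambda_v\ge\min\{e_+-\tfrac\varepsilon2,\ \tfrac12+\tfrac g2\tau_v\}-\tfrac\varepsilon2,\qquad\lambda_v\le\|E_v\|_F\le e_++\varepsilon,\qquad R_v\le\varepsilon^2 .$$
Hence $E_v\in\mathcal T$, and by induction these bounds hold throughout the horizon. For $\tau_v\ge1/g$, the first bound reads $\lambda_v\ge e_+-\varepsilon$. □

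### C.3 Proof of Theorem 3

Assume $E_0\ne0$. Since $F(0)=\rho>1$, there are $g>0$ and $a_0\le\frac12$ with $F\ge1+4g$ on $[-a_0,a_0]$. For $\kappa\in(0,1]$, define
$$\mathcal N(E)=\max\Big\{\|E\|_2,\ \frac{\|E\|_F}{\kappa\sqrt r}\Big\},\qquad\text{so that}\quad\|E\|_2\le\mathcal N(E)\le\|E\|_2/\kappa .$$

Suppose $0<\|E_t\|_2\le a_0$. If the first term attains the maximum, then $\theta\le\delta+\kappa$ and we use (12). Otherwise we use (11), with $\mu\le\delta+a_0^2$. Choose $a_0,\kappa$, and then $\delta$, so small that the error term used is at most $gs_t^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, both cases give
$$\log\mathcal N(E_{t+1})-\log\mathcal N(E_t)\ge2gs_t^2+s_t\xi_t .$$
The choice of case is $\mathcal F_t$-measurable, so $\xi_t$ is a fluctuation. By Lemma 3, if $E_u\ne0$ and $\|E_t\|_2\le a_0$ for $u\le t<v$, then
$$\mathcal N(E_v)\ge e^{g(\tau_v-\tau_u)-\delta}\,\mathcal N(E_u).\tag{15}$$

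If instead $\lambda=\|E_t\|_2>a_0$, then (3) gives, for small $\delta$,
$$\|E_{t+1}\|_2\ge c_t^2\lambda-2s_t\sqrt{1+\lambda}\ge\lambda/2 .$$

Fix $v$. If $\|E_v\|_2>a_0$, there is nothing to prove. Otherwise, let $u$ be minimal such that $\|E_t\|_2\le a_0$ for $u\le t\le v$. Either $u=0$ or $\|E_u\|_2\ge a_0/2$. By (15),
$$\|E_v\|_2\ge\kappa e^{-\delta}\min\{a_0/2,\ e^{g\tau_v}\|E_0\|_2\}.\qquad\square$$

## D The exponent with momentum

Put $b=\sqrt{1-\beta^2}$ and $\Gamma_t=\Xi_t/\sqrt r$. Rescaling all momenta does not change $Q_t$, so we may write
$$M_t=(I-U_tU_t^\top)\big[\beta M_{t-1}/c+b\Gamma_t\big].$$
Matrix-valued $O(\cdot)$ terms are measured in spectral norm unless stated otherwise.

### D.1 Coupling to a Gaussian autoregression

Let $P_t\in\mathbb R^{m\times(m-r)}$ be an $\mathcal F_t$-measurable orthonormal frame with $P_t^\top U_t=0$. Put $X_t=P_t^\top M_t$ and $N_t=U_t^\top M_t$. When $P_t^\top M_{t-1}$ and $X_{t-1}$ have full column rank, rotate $P_t$ so that they have the same matrix sign. Define
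$$\bar X_t=\beta\bar X_{t-1}+bP_t^\top\Gamma_t,\qquad\bar X_{-1}=0 .$$
The innovations $P_t^\top\Gamma_t$ are independent Gaussian matrices. Thus $\bar X_t$ has independent centered Gaussian entries of variance $(1-\beta^{2t+2})/r$. Typically, throughout the horizon, $\|\Gamma_t\|_2\le K_0$ and the singular values of $\bar X_t$ lie in $[1/K_0,K_0]$.

We claim that, as long as $\|E_j\|_2\le\delta\eta$ for $j\le t$,
$$\|N_t\|_2\le K_1\delta\eta,\qquad\|X_t-\bar X_t\|_2\le K_2\delta\eta .\tag{16}$$
Since $U_t^\top M_{t-1}=cN_{t-1}-s|M_{t-1}|$, we have the exact recursions
$$N_t=-E_t\Big[\beta N_{t-1}-\frac{\beta s}c|M_{t-1}|+bU_t^\top\Gamma_t\Big],\qquad X_t=\frac\beta cP_t^\top M_{t-1}+bP_t^\top\Gamma_t .\tag{17}$$
These give (16) at $t=0$. Assume (16) at $t-1$, and omit that index from $M,N,X$. Then
$$M^\top M=X^\top X+N^\top(I+E_{t-1})^{-1}N .\tag{18}$$
For small $\delta$, the singular values of $X$ and $M$ therefore lie in $[1/(2K_0),2K_0]$. The bracket in (17) is then bounded by a constant $K_1$ depending only on $K_0$, which proves the first bound in (16). Next,
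$$|P_t^\top M|^2=M^\top M-(cN-s|M|)^\top(I+E_t)^{-1}(cN-s|M|)=c^2X^\top X+O(\delta\eta),$$
with a constant depending only on $K_0$ and $K_1$. The square root is Lipschitz in spectral norm on matrices bounded below by a positive multiple of $I$. By the choice of frame, $\|P_t^\top M/c-X\|_2\le K_3\delta\eta$. The second bound follows with $K_2=K_3/(1-\beta)$.

By (16) and (18), $|M_t|=|\bar X_t|+O(\delta\eta)$. Define
$$V_t=b\,\mathrm{msign}(U_t)^\top\Gamma_t\,|\bar X_t|^{-1},\qquad J_t=|\bar X_{t-1}|\,|\bar X_t|^{-1}.$$
Both have spectral norm at most $K$. By (17),
$$U_t^\top Q_t=N_t|M_t|^{-1}=-E_t\big[V_t-\beta sJ_t+O(\delta\eta)\big].$$
Substituting into (3) gives
$$E_{t+1}=E_t+s(E_tV_t+V_t^\top E_t)-s^2\big[E_t+\beta(E_tJ_t+J_t^\top E_t)\big]+\mathcal R_t,\tag{19}$$
where $\|\mathcal R_t\|_F\le K\delta s^2\|E_t\|_F$.

### D.2 Proof of Theorem 4

Write $D_t=E_t/\|E_t\|_F$, so that $\operatorname{tr}D_t^2=1$ and $\|D_t^2\|_F\le1$. By (19),
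$$\frac{\|E_{t+1}\|_F^2}{\|E_t\|_F^2}=1+4s\langle D_t^2,V_t\rangle+s^2\Big(\|D_tV_t+V_t^\top D_t\|_F^2-2-4\beta\langle D_t^2,J_t\rangle+O(\delta)\Big).\tag{20}$$
Fix a lag $\ell\ge1$ and let $t>\ell$.

*Noise terms.* Given $\mathcal F_t$ and $P_t^\top\Gamma_t$, the matrix $\sqrt r\,\mathrm{msign}(U_t)^\top\Gamma_t$ is standard Gaussian. When $\sigma_{\min}(\bar X_t)\ge1/K_0$, the variable $4\langle D_t^2,V_t\rangle$ is therefore centered Gaussian with variance at most $K/r$. So it typically equals a fluctuation. The conditional mean of $\|D_tV_t+V_t^\top D_t\|_F^2$ is
$$\frac{2b^2}r\Big(\operatorname{tr}|\bar X_t|^{-2}+\big\||\bar X_t|^{-1}D_t\big\|_F^2\Big).$$
The norm is $K/\sqrt r$-Lipschitz in that Gaussian matrix. By concentration and Lemma 2, its square is typically $2b^2\rho+O(\delta+\beta^\ell)$.

*Transport term.* Restart the autoregression at time $t-\ell-1$ from an independent Gaussian matrix with entry variance $1/r$, keeping the later innovations. This produces a pair $(\tilde X_{t-1},\tilde X_t)$ distributed as $(X',X)/\sqrt r$ in (4). The pair is independent of $\mathcal F_{t-\ell}$ and is typically within $O(\beta^\ell)$ of $(\bar X_{t-1},\bar X_t)$.

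Let $f$ clip real numbers to $[1/K_0,K_0]$, and put $\tilde J=f(|\tilde X_{t-1}|)\,f(|\tilde X_t|)^{-1}$. Clipping is typically inactive. By right-orthogonal invariance, $\mathbb E\tilde J$ is a multiple of $I$. By Cauchy–Schwarz and the moment bound of Lemma 2, that multiple is $h+O(\delta)$.

The map $X\mapsto|X|$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki & Yamagami, 1981). Scalar Lipschitz functions act on symmetric matrices with the same Frobenius Lipschitz constant. Given $\mathcal F_{t-\ell}$, the variable $\langle D_{t-\ell}^2,\tilde J\rangle$ is thus a $K/\sqrt r$-Lipschitz function of standard Gaussians, and it is typically $h+O(\delta)$. Equation (19) gives $\|D_t-D_{t-\ell}\|_F\le K\ell\eta$. Hence, typically,
$$\langle D_t^2,J_t\rangle=h+O(\ell\delta+\beta^\ell).$$

*Summation.* Take a union bound over $t\le e^{\gamma r}$. Taking logarithms in (20) gives
$$\log\frac{\|E_{t+1}\|_F}{\|E_t\|_F}=s^2\big(\Lambda+O(\ell\delta+\beta^\ell)\big)+s\xi_t$$
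with fluctuations $\xi_t$. The first $\ell+1$ steps contribute $O(\ell\delta)$ in total. Sum using Lemma 3, choosing first $\ell$ large and then $\delta$ small. This proves the growth estimate.

*Sign of the exponent.* The eigenvalues of $|X'||X|^{-1}$ are positive, so its trace and the trace of its inverse sum to at least $2r$. The pair $(X',X)$ is exchangeable, and hence $h\ge1$.

For an upper bound, use Cauchy–Schwarz, Lemma 2, and $\mathbb E[X'^\top X'\mid X]=\beta^2X^\top X+b^2(m-r)I$:
$$h^2\le\frac1r\,\mathbb E\operatorname{tr}\big[X'^\top X'(X^\top X)^{-1}\big]\le\beta^2+\frac{b^2(m-r)}{m-2r-1}=1+b^2\rho+O(1/r).$$
With $x=b^2\rho=(1-\beta^2)/(\alpha-2)$, we conclude that
$$x-1-2\sqrt{1+x}-O(1/r)\ \le\ \Lambda\ \le\ x-1-2\beta .$$
The right side is negative when $x<1+2\beta$. The left side exceeds $1/3$ when $x\ge7$ and $r$ is large. □
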